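# HOW MANY BANDWIDTHS DOES THE FAMILY APPROACH TO KERNEL DENSITY ESTIMATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The family approach reports kernel density estimates for several bandwidths instead of one. We determine how close, in $L_p$, the best of $k_n$ data-dependent bandwidths can come to the optimal risk without smoothness assumptions. If $k_n\to\infty$ and $k_n=o(\log n)$, the best possible factor in $L_1$, over all densities, is $(1+3\|K\|_1)/(1+\|K\|_1)$, which equals 2 for a nonnegative kernel $K$. For $1<p<\infty$, over bounded densities with compact support, it is the norm of the centring operator on $L_p[0,1]$. For $p\neq2$, a family that is asymptotically optimal for all these densities exists if and only if $k_n/\log n\to\infty$. The results are univariate. They hold for finite order kernels of bounded variation and sufficient decay whose Fourier transform equals 1 only at the origin.

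**Keywords:** Kernel density estimation, bandwidth selection, family approach, asymptotic optimality.

**AMS Subject Classification (2020):** 62G07, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with density $f$. Given an integrable function $K$ with $\int K=1$ and a bandwidth $h>0$, the estimator of Rosenblatt [14] and Parzen [13] is
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=K(x/h)/h .$$
For $1\le p<\infty$, its loss, its risk and the optimal risk are
$$J_n(h)=\|f_{n,h}-f\|_p,\qquad M_n(h)=\mathrm EJ_n(h),\qquad R_n(f)=\inf_{h>0}M_n(h).$$

Since no automatic choice of $h$ is trusted for every density, Marron and Chung [12] and Sheather [16] advise drawing the estimate for several bandwidths. Tenreiro [18] builds such a family from the data, with one plug-in bandwidth for each number of terms in a Fourier model of $f$. In his simulations few terms suit easy densities and many terms suit hard ones, and the family is proposed for the user who does not know which case applies. The hope behind this practice is that a few well chosen bandwidths will always include a nearly optimal one. We know of no result that says whether this is so, or how many are needed.

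The available theory concerns a single bandwidth. For $p=2$, cross-validation is asymptotically optimal for every bounded density (Stone [17]). For $p=1$, asymptotically optimal selectors are known under regularity conditions on $f$ (Hall and Wand [10], Devroye [4]). Without such conditions, Devroye and Lugosi [5, 6] obtained an expected loss of at most $(3+o(1))R_n(f)$ for every density. Oracle inequalities for general $p$ are due to Goldenshluger and Lepski [8]. For selection from an arbitrary finite set of densities, Bousquet *et al.* [2] showed that the factor 3 cannot be improved, and that 2 is possible if any density may be returned. Their lower bound uses specially designed candidates and does not apply to kernel estimates.

In this paper we find the exact factor that a family can guarantee when its size tends to infinity more slowly than $\log n$. For $p=1$ and $K\ge0$ this factor is 2. A family whose size depends neither on $n$ nor on $f$ comes arbitrarily close to it, and no family of size $o(\log n)$ does better. We also show that, for $p\ne2$, the factor 1 requires as many bandwidths as a geometric grid that ignores the data.

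Section 2 states the main result. The family that attains the best factor is defined in Section 3, and the lower bounds are given in Section 4. Section 5 contains some conclusions. The proofs are collected in Section 6.

## 2. The best factor attainable by a family

We assume throughout that the kernel satisfies the following condition.

**(K)** $K$ has bounded variation and $\int K=1$. For some integer $r\ge1$ we have $|K(x)|\le C(1+|x|)^{-r-3}$, $\int x^jK=0$ for $1\le j<r$, and $\int x^rK\ne0$. The Fourier transform satisfies $\hat K(t)\neq1$ for $t\ne0$.

The last requirement is automatic when $K\ge0$. The normal, Epanechnikov and uniform kernels satisfy (K), as do the Gaussian-based kernels of higher order.

Let $\mathcal D_1$ be the set of all densities. For $p>1$, let $\mathcal D_p$ be the set of bounded densities with compact support. A *family of size $k_n$* consists of positive statistics $H_1,\dots,H_{k_n}$. We say that it *attains* the factor $c\ge1$ if
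$$\mathrm P\Big(\min_{i\le k_n}J_n(H_i)\le(c+\varepsilon)R_n(f)\Big)\to1\qquad\text{for all }f\in\mathcal D_p,\ \varepsilon>0 .$$

Let $\gamma_p$ be the supremum of $\|Y-\mathrm EY\|_p/\|Y\|_p$ over nonzero random variables $Y\in L_p$. Then $\gamma_1=2$ and, for $p>1$ (Franchetti [7]),
$$\gamma_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$
We have $\gamma_2=1$ and $1<\gamma_p\le2$ for $p\ne2$. With $\kappa=\|K\|_1$, put
$$c_1=\frac{1+3\kappa}{1+\kappa},\qquad c_p=\gamma_p\quad(p>1).$$

**Theorem 1.** *Assume* (K) *and let $1\le p<\infty$.*

(i) *If $k_n\to\infty$, some family of size $k_n$ attains the factor $c_p$.*

(ii) *If $\liminf k_n/\log n=0$, no family of size $k_n$ attains a factor in $[1,c_p)$.*

(iii) *For $p\neq2$, some family of size $k_n$ attains the factor 1 if and only if $k_n/\log n\to\infty$.*

The kernel affects the constant only when $p=1$. If $K$ is not almost everywhere nonnegative, then $c_1>2=\lim_{p\downarrow1}c_p$.

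## 3. A data-driven family of bandwidths

Split the sample into its first $N$ observations, with empirical measure $\mu$, and the remaining ones, with empirical measure $\nu$. Put $F_h=K_h*\mu$. Let $\mathcal H$ be the set of points $e^{-l\eta}$, $l=0,1,\dots$, that lie in $[1/n,1]$.

The family uses a number $T\ge1$, a weight $\theta\geq0$, and two nonnegative statistics $\ell(h)$ and $\rho(h)$ that serve as lower bounds for the loss of $F_h$. Let $H_1$ minimize $\ell$ over $\mathcal H$. Put $\mathcal G=\{h\in\mathcal H:\ell(h)\le T\ell(H_1)\}$, and define successively
$$H_{l+1}=\operatorname*{argmax}_{h\in\mathcal G}\Big\{\min_{i\le l}\|F_h-F_{H_i}\|_p-\theta\rho(h)\Big\}.\tag{1}$$
This is a penalized form of the farthest point rule of Gonzalez [9].

A *cell of level $j$* is a dyadic interval of length $2^{-j}$. The operator $\Pi_j$ replaces a function or a measure by its average density on each such cell. The integer $i(h)$ is defined by $h/2<2^{-i(h)}\le h$. We identify a function $u$ with the measure $u(x)dx$, so that $u(I)=\int_Iu$.

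*The case $p=1$.* Take $N=n-\lceil\eta n\rceil$, $\theta=2\kappa/(1+\kappa)=c_1-1$, and
$$\ell(h)=\max_{h'\in\mathcal H}\Big|\int\operatorname{sign}(F_h-F_{h'})\,d(F_h-\nu)\Big|.$$
Thus $H_1$ is a minimum distance bandwidth in the manner of Yatracos [19] and Devroye and Lugosi [5]. Let $w_j=\sum_I\sqrt{\mu(I)/N}$, summed over the cells of level $j$, and
$$\rho(h)=\max_{i(h)+j_0\le j\le i(1/n)}\Big(\|\Pi_j(F_h-\mu)\|_1-\eta w_{i(h)}-A(w_j-w_{i(h)})\Big)_+ .$$
Here $A$ and $j_0$ are constants, and an empty maximum is zero.

*The case $p>1$.* Write $p'=p/(p-1)$, $\bar p=\max(p,2)$, $\alpha=1/(8r\bar p)$ and
$$v(h)=(nh)^{-1/2},\qquad d(h)=h^r+v(h).$$
Take $N=n-\lceil n^{1-\alpha}\rceil$, $\eta=1/T$ and $\theta=0$, so that $\rho$ is not needed.

For $h,h'\in\mathcal H$, let $u=\Pi_j(F_h-F_{h'})$ with $j=i(n^{-\alpha}(h\wedge h'))$. Partition the set $\{|u|\ge n^{-p'}\}$ according to the sign of $u$ and the integer part of $\log n\cdot\log|u|$. Let $\Pi_{hh'}$ average over each atom of this partition and vanish elsewhere. Put
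$$\ell(h)=\max_{h'\in\mathcal H}\Big(\|\Pi_{hh'}(F_h-\nu)\|_p-d(h\wedge h')/\log n\Big)_+ .$$

**Theorem 2.** *Assume* (K).

(i) *Let $p=1$ and $\varepsilon>0$. There are $k,T,\eta,A,j_0,n_0$ and $C$, depending only on $\varepsilon$ and $K$, such that for every density $f$ and every $n\ge n_0$,*
$$\mathrm E\Big(\min_{i\le k}J_n(H_i)-(c_1+\varepsilon)\inf_{1/n\le h\le1}M_n(h)\Big)_+\le C\sqrt{\frac{\log\log n}{n}} .$$

(ii) *Let $1<p<\infty$ and $k_n\to\infty$. If $T=T_n\to\infty$ slowly enough, depending only on $(k_n)$, $p$ and $K$, then $H_1,\dots,H_{k_n}$ attains the factor $c_p$.*

For each fixed density the remainder in (i) is $o(R_n(f))$, and the infimum equals $R_n(f)$ for large $n$ (Lemma 4).

## 4. The limits of short families

Let $\mathcal C$ be the set of continuous densities on $\mathbb R$ that vanish outside $[0,1]$. It is a complete metric space under the uniform distance. We say that a property holds for *generic* $f\in\mathcal C$ if it holds on a countable intersection of dense open sets. By Baire's theorem such densities are dense.

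**Theorem 3.** *Assume* (K), *let $1\le p<\infty$ with $p\ne2$, and consider any family of size $k_n$.*

(i) *If $\liminf k_n/\log n=0$, then for generic $f\in\mathcal C$ and all $c<c_p$,*
$$\limsup_n\ \mathrm P\Big(\min_{i\le k_n}J_n(H_i)>c\,R_n(f)\Big)=1 .$$

(ii) *If $\liminf k_n/\log n<\infty$, there is $c>1$ such that this upper limit is at least $1/2$ for generic $f\in\mathcal C$.*

The reason is that $f$ may contain asymmetric oscillations too fine to be detected from the sample. When $p\neq2$ they can be aligned with the bias at a bandwidth $b$, which then becomes the best one. The admissible values of $\log b$ fill an interval whose length has order $\log n$, and the data carry asymptotically no information about $b$.

For $p=1$, Theorems 2 and 3 also apply to the criterion $\sup_f\limsup_n\mathrm E\min_iJ_n(H_i)/R_n(f)$, the analogue for families of the one used in [5]. Its infimum over families of fixed size $k$ is at least $c_1$, and tends to $c_1$ as $k\to\infty$.

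## 5. Conclusions

In $L_1$, with a nonnegative kernel satisfying (K), a bounded number of data-driven bandwidths includes one within a factor $2+\varepsilon$ of the optimum, asymptotically and for every density. The factor 2 cannot be improved until the size of the family has order $\log n$. Among the $L_p$ losses with $1\le p<\infty$, only the quadratic loss allows a family of size $O(\log n)$ to be asymptotically optimal for all continuous densities with compact support.

We have not determined the best factor for a given fixed $k$, or for $k_n$ proportional to $\log n$. The size $k$ in Theorem 2(i) comes from Ramsey's theorem and is not meant as a practical recommendation.

## 6. Proofs

We write $\|\cdot\|$ for the $L_p$ norm and $\delta$ for the unit mass at zero. Constants $C$ depend only on $K$ and $p$, unless a subscript says otherwise. The symbol $\omega$ denotes a nondecreasing function with $\omega(0+)=0$ that depends only on $K$ and $p$. Both may change from line to line.

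For a sample of size $N$, put $J(h)=\|F_h-f\|$, $M(h)=\mathrm EJ(h)$ and $B(h)=\|K_h*f-f\|$. By Jensen's inequality, $B(h)\le M(h)$, and hence $\mathrm E\|F_h-K_h*f\|\le2M(h)$. The standard probability inequalities we use can be found in [1].

### 6.1. Bias and variation

With $s=2^{-j}$, Jensen's inequality gives
$$\|u-\Pi_ju\|^p\le s^{-1}\int_{|t|\le s}\|u(\cdot+t)-u\|^p\,dt.\tag{2}$$
Since $\|K_h(\cdot+t)-K_h\|_1\le C|t|/h$, this inequality, its analogue for the supremum norm, and duality give
$$\|K_h*u-\Pi_j(K_h*u)\|+\|K_h*(u-\Pi_ju)\|\le C(s/h)\|u\|.\tag{3}$$
A shift by $t$ changes $\Pi_ju$ by at most $2(|t|/s)^{1/p}\|u\|$ in norm, so
$$\|K_h*\Pi_ju-\Pi_ju\|\le C(h/s)^{1/p}\|u\|.\tag{4}$$

Put $\|L\|_*=\big(\int(1+|x|)^{2r+2}L^2\big)^{1/2}+\|L\|$. The bounded variation and decay of $K$ imply that, for some $\beta>0$ and for $|t|\le1$,
$$\|K(\cdot+t)-K\|_*\le C|t|^\beta,\qquad\|K_{e^t}-K\|_*\le\omega(|t|),\qquad\|K_{|t|}*K-K\|_*\le\omega(|t|).\tag{5}$$

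The first lemma is a comparison theorem of the type introduced by Shapiro [15]. It applies to $L=K_a-K$ and to $L=K_a*K-K$.

**Lemma 1.** *If $\|L\|_*<\infty$ and $\int x^jL=0$ for $0\le j<r$, then $\|L_h*f\|\le C\|L\|_*B(h)$.*

*Proof.* If the moments of order less than $r$ of a signed measure $\lambda$ vanish, its $r$-fold primitive has $L_1$ norm at most $\int|x|^rd|\lambda|/r!$. Let $\Phi$ and $\Psi$ be these primitives for $\delta-K$ and $L$. Then $\hat\Phi(0)\ne0$ and $\|L\|_1+\|\Psi\|_1\le C\|L\|_*$.

The function $D=|1-\hat K|^2+|\hat\Phi|^2$ has no zero and is of the form $1+\hat u$ with $u\in L_1$. By Wiener's lemma, $1/D$ is the Fourier transform of a finite measure. For $t\ne0$,
$$\frac{\hat L}{1-\hat K}=\frac{\hat L\,\overline{(1-\hat K)}+\hat\Psi\,\overline{\hat\Phi}}{D}.$$
Hence $L=\lambda*(\delta-K)$ for a measure $\lambda$ of total variation at most $C\|L\|_*$. Rescaling and Young's inequality finish the proof. □

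Let $g(t)=\min(t,\sqrt{t/N})$. Put $G_j=\sum_Ig(f(I))$, summed over the cells of level $j$, and $W_j=\mathrm Ew_j$. If $X$ is binomial $(q,\pi)$ and $X'$ is binomial $(q-1,\pi)$, then
$$\mathrm E\sqrt X=q\pi\,\mathrm E(1+X')^{-1/2}\ge q\pi\,(1+(q-1)\pi)^{-1/2}.\tag{6}$$
In particular $G_j\le\sqrt2\,W_j$.

**Lemma 2.** *Let $p=1$. For every density $f$ and $h>0$:*

(a) $W_{i(h)}\le C(M(h)+N^{-1/2})$.

(b) *For functions $L^y$ depending measurably on $y$,*
$$\mathrm E\Big\|\int L^y_h(\cdot-y)\,d(\mu-f)(y)\Big\|\le C\,G_{i(h)}\sup_y\|L^y\|_* .$$

*Proof.* (a) Symmetrization and Khinchin's inequality give
$$\frac1N\,\mathrm E\int\Big(\sum_{l\le N}K_h(x-X_l)^2\Big)^{1/2}dx\le C(M(h)+N^{-1/2}).$$
Choose $a$ with $\int_{-a}^a|K|\ge1/2$. If a cell $I$ of level $i(h)$ contains $N_I\geq1$ observations, the integrand is at least $N_I^{-1/2}\sum_{X_l\in I}|K_h(x-X_l)|$. Its integral over the $ah$-neighbourhood of $I$ is therefore at least $\sqrt{N_I}/2$. These neighbourhoods have bounded overlap, and (a) follows.

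(b) Let $I$ be a cell of level $i(h)$ with left endpoint $y_I$. The Hilbert norm defined by $\|u\|_I^2=h\int(1+|x-y_I|/h)^2u^2$ satisfies $\|u\|_1\le\sqrt2\|u\|_I$. For $y\in I$ we have $\|L^y_h(\cdot-y)\|_I\le2\|L^y\|_*$. The contribution of $I$ is a mean of $N$ independent centred elements of this Hilbert space. First and second moments bound its expected norm by $Cg(f(I))\sup_y\|L^y\|_*$. Now sum over $I$. □

**Lemma 3.** *Let $p>1$, $f\in\mathcal D_p$, $1/n\le h\le1$ and $N\le n$.*

(a) $(N/n)\big(\mathrm E\|L_h*(\mu-f)\|^p\big)^{1/p}\le C_f(N/n)^{1/\bar p}\,\|L\|_*\,v(h)$.

(b) *If $N\ge n/2$ and $u\in L_p$ is nonrandom, then $\operatorname{Var}\|F_h-u\|\le C_f\,v(h)^2h^{2/\bar p}\log n$.*

*Proof.* (a) For $p\le2$, use $\|u\|^2\le C\int(1+|x|)^2u^2$ and compute the variance. For $p>2$, Rosenthal's and Young's inequalities give
$$\mathrm E\|L_h*(\mu-f)\|^p\le C_f\big\{(Nh)^{-p/2}+(Nh)^{1-p}\big\}\|L\|_*^p .$$
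Since $nh\geq1$, this implies (a).

(b) Choose $\phi$ of unit $L_{p'}$ norm with $\int\phi(F_h-u)=\|F_h-u\|$, and put $\psi(y)=\int\phi(x)K_h(x-y)dx$. Replacing $X_l$ by an independent copy $X_l'$ decreases $\|F_h-u\|$ by at most $(|\psi(X_l)|+|\psi(X_l')|)/N$. By the Efron–Stein inequality, the variance is at most $2N^{-1}\mathrm E\int\psi^2d(\mu+f)$.

By Jensen's inequality, $\int|\psi|^{p'}d(\mu+f)\le C\sup\big(|K_h|*(\mu+f)\big)$. The right side has mean at most $C_f\log n$, by Chernoff's bound for the $O(n)$ cell counts of level $i(h)$. For $p\le2$, conclude with $\psi^2\le1+|\psi|^{p'}$. For $p>2$, conclude with $\psi^2\le\|K_h\|^{2-p'}|\psi|^{p'}\le Ch^{2/p-1}|\psi|^{p'}$. □

Distinguishing whether or not $h\le n^{-1/(4r)}$, we also find
$$v(h)h^{1/\bar p}\le n^{-2\alpha}d(h),\qquad 1/n\le h\le1.\tag{7}$$

**Lemma 4.** *Let $p\geq 1$ and $f\in\mathcal D_p$. There is $c_f>0$ such that $B(h)\ge c_f(h\wedge1)^r$ for all $h>0$ and, for large $n$,*
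$$M_n(h)\ge c_f\{(h\wedge1)^r+(v(h)\wedge1)\},\qquad h>0 .$$
*Consequently, for large $n$, $R_n(f)=\inf_{1/n\le h\le1}M_n(h)\ge c_fn^{-r/(2r+1)}$.*

*Proof.* Choose a smooth compactly supported $\phi$ with $\int f\phi^{(r)}\ne0$. Then $h^{-r}\int\phi\,(K_h*f-f)$ has a nonzero limit as $h\to0$. The function $B$ is continuous, is positive because $\hat K\ne1$ off the origin, and stays away from zero as $h\to\infty$. This proves the first bound.

Choose $t$ with $\int_{\{f\le t\}}f\ge1/2$. Since $g$ is increasing, $G_{i(h)}\ge\frac12\min(1,(nth)^{-1/2})$ when $N=n$. Lemma 2(a) then gives
$$M_n(h)\ge c_f(v(h)\wedge1)-C_fn^{-1/2}.\tag{8}$$
For $p=1$ the constants depend on $f$ only through $t$. For $p>1$ and $h\le1$, (8) follows by carrying out the proof of Lemma 2(a) on a bounded interval and using Hölder's inequality. Combining (8) with $M_n\ge B$ proves the second bound, because its right side has larger order than $n^{-1/2}$.

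Finally, $G_{i(h)}\to0$ when $h\to0$ and $nh\to\infty$. Lemmas 2(b) and 3(a) thus give $R_n(f)\to0$, which implies the last assertion. □

### 6.2. An inequality for convolutions at many scales

The next lemma is the source of the constant $c_1$. Recall that $\theta=2\kappa/(1+\kappa)$ for $p=1$ and $\theta=0$ for $p>1$. For $p=1$ the proof uses a finite version, for martingales, of the splitting into regular and singular parts that goes back to Kadec and Pełczyński [11].

**Lemma 5.** *For every $\eta>0$ there are $q$ and $\Lambda$ with the following property. If $\sigma\in L_p$ and $h_1,\dots,h_q$ satisfy $h_l\ge\Lambda h_{l+1}$, then two of these bandwidths, $a\neq b$, satisfy*
$$\|K_a*\sigma-K_b*\sigma\|\le\frac\theta2\big(\|K_a*\sigma-\sigma\|+\|K_b*\sigma-\sigma\|\big)+\eta\|\sigma\| .$$

*Proof.* Assume $\|\sigma\|=1$, and consider the levels $i(\sqrt{h_{2l}h_{2l+1}})$. For large $\Lambda$, at least two bandwidths lie between any two of the corresponding cell lengths. Every bandwidth differs from every such length by a factor of at least $\sqrt\Lambda/2$.

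Fix $\tau\in(0,1)$. We claim that, if $q$ is large in terms of $\tau$ and $p$, there are levels $i<i'\le i''$ among these and a decomposition
$$\Pi_{i''}\sigma=u+s+e,\qquad u=\Pi_iu,\quad\|u\|\le1,\quad\|e\|\le\tau.\tag{9}$$
Here $s=0$ if $p>1$. If $p=1$, then $\|s\|\le2$ and $s$ vanishes outside a set $S$ that fills at most a fraction $\tau$ of each cell of level $i'$.

Suppose $p>1$. The norms $\|\Pi_i\sigma\|\le1$ increase with $i$, so for two consecutive levels $i<i'$ they differ by $O(1/q)$. Since $\|\Pi_i\sigma\|\le\|(\Pi_i\sigma+\Pi_{i'}\sigma)/2\|$, uniform convexity gives (9) with $u=\Pi_i\sigma$ and $i''=i'$.

Suppose $p=1$. Put $t=2/\tau$ and let $\xi>0$ be small. Let $Y_l$ be the averages of the positive part $\sigma_+$ at the successive levels. By Ramsey's theorem there are four levels, which we relabel $1,2,3,4$, such that each of
$$\int\sqrt{Y_lY_{l'}}\qquad\text{and}\qquad\int\min(Y_{l'},tY_l)$$
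varies by at most $\xi$ over the pairs $l<l'$. We require the same of $\sigma_-$, with the same four levels. For $l=3,4$, the martingale property gives
$$\int_{\{Y_2>0\}}\sqrt{Y_1}\,\frac{(\sqrt{Y_2}-\sqrt{Y_l})^2}{2\sqrt{Y_2}}=\int\sqrt{Y_1Y_2}-\int\sqrt{Y_1Y_l}\le\xi .$$
Put $u^+=\min(Y_2,tY_1)$. By the Cauchy–Schwarz inequality,
$$\|u^+-\min(Y_l,tY_1)\|\le2\sqrt t\int\sqrt{Y_1}\,\big|\sqrt{Y_2}-\sqrt{Y_l}\big|\le\xi':=\sqrt{8t\xi}.$$
Hence $u'=\min(u^+,Y_3,Y_4)$ satisfies $\|u^+-u'\|\le2\xi'$.

By Markov's inequality, $S^+=\{Y_4>tY_3\}$ fills at most a fraction $1/t$ of each cell of the third level. Since $\min(Y_4,tY_3)\ge u'$ and $\int\min(Y_4,tY_3)\le\int u^++\xi$, we get
$$\int_{\mathbb R\setminus S^+}|Y_4-u^+|\le\int\big(\min(Y_4,tY_3)-u'\big)+2\xi'\le\xi+4\xi' .$$
Define $u^-$ and $S^-$ in the same way from $\sigma_-$. Let $i,i',i''$ be the last three levels, and put $u=u^+-u^-$, $S=S^+\cup S^-$ and $s=(\Pi_{i''}\sigma-u)1_S$. For small $\xi$ this proves (9).

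Now let $a,b$ be two bandwidths between the cell lengths of levels $i$ and $i'$, and let $h\in\{a,b\}$. Write $\epsilon$ for any quantity bounded by $C\tau+\omega(1/\Lambda)$. By (3), (4) and (9),
$$\|K_h*\sigma-u-K_h*s\|\le\epsilon .$$
Therefore $\|K_a*\sigma-K_b*\sigma\|\le\|K_a*s\|+\|K_b*s\|+\epsilon$, which settles the case $p>1$.

For $p=1$, (3) gives $\int_S|K_h*s|\le\int_S|\Pi_{i'}(K_h*s)|+\epsilon\le\epsilon$. So $K_h*s$ and $s$ have almost disjoint supports, and
$$\|K_h*\sigma-\sigma\|\ge\|\Pi_{i''}(K_h*\sigma-\sigma)\|\ge\|K_h*s-s\|-\epsilon\ge\|K_h*s\|+\|s\|-\epsilon .$$
Since $\|s\|\ge\|K_h*s\|/\kappa$, we obtain $\|K_h*s\|\le\frac\theta2\|K_h*\sigma-\sigma\|+\epsilon$. It remains to take $\tau$ small and $\Lambda$ large. □

### 6.3. Proof of Theorem 2(i)

For an arbitrary density, the $L_1$ variation of $F_h$ may stay almost constant over a long range of bandwidths, so it cannot be neglected. The next lemma shows that on such a range, replacing $f$ by $\mu$ hardly increases the expected distance from $F_h$, as measured on fine cells.

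**Lemma 6.** *Let $p=1$. For every $\eta>0$ there are $A$ and $j_0$ such that, for all densities $f$, $N\ge2$, $h>0$ and $j\ge i(h)+j_0$,*
$$\mathrm E\|\Pi_j(F_h-\mu)\|\le M(h)+\eta W_{i(h)}+A(W_j-W_{i(h)}).$$

*Proof.* Write $i=i(h)$. Let $I$ denote cells of level $j$ and $D$ cells of level $i$. Both $F_h-\mu$ and $F_h-f$ have total mass zero, so each norm below is twice the mass of a positive part. This gives
$$\|\Pi_j(F_h-\mu)\|-\|\Pi_j(F_h-f)\|\le2\sum_IY_I,\qquad Y_I=\big(\min\{f(I),F_h(I)\}-\mu(I)\big)_+ .$$
The second norm is at most $J(h)$. By (K),
$$|D|\sup_D|F_h|\le m_D:=\sum_{l\in\mathbb Z}a_l\,\mu(D+l2^{-i}),\qquad a_l=C(1+|l|)^{-3}.$$
Fix $s\in(0,1)$. Call $D$ *heavy* if $Nf(D)\ge s$, and *light* otherwise. We split $\sum_IY_I$ into three parts.

*Light cells.* Here $\sum_{I\subset D}Y_I\le\min(f(D),m_D)\le\sqrt{s\,m_D/N}$. Since $\sum\sqrt{a_l}<\infty$, the total is at most $C\sqrt s\,w_i$.

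*The largest subcell of a heavy cell.* Choose $I_D\subset D$ to maximize $f(I)$. For $I=I_D$,
$$Y_I\le\min\{f(I),F_h(I)_+\}\Big(1-\frac{\mu(I)}{f(I)}\Big)_+\le\sqrt{2^{-j_0}m_D}\ \frac{|\mu(I)-f(I)|}{\sqrt{f(I)}} .$$
By the Cauchy–Schwarz inequality, $\mathrm EY_I\le2^{-j_0/2}\{g(\mathrm Em_D)+1/N\}$. As $D$ is heavy, $1/N\le g(f(D))/s$. The function $g$ is subadditive and $g(at)\le\max(a,\sqrt a)g(t)$. The expected total is therefore at most $C2^{-j_0/2}W_i/s$.

*The other subcells of heavy cells.* For these, $\mathrm EY_I\le g(f(I))$ and $\pi:=f(I)/f(D)\le1/2$. In terms of the cell counts,
$$N(w_j-w_i)=\sum_D\sum_{I\subset D}\big(\sqrt{N_I}-N_I/\sqrt{N_D}\big),$$
where $0/0=0$ and all terms are nonnegative. Given $N_D=q\ge2$, we have $1+(q-1)\pi\le3q/4$. By (6), the term of $I$ has conditional mean at least $\frac18q\pi(1+(q-1)\pi)^{-1/2}$.

Let $X'$ be binomial $(N-1,f(D))$. Averaging over $q$ and using Jensen's inequality, the mean of this term is at least
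$$\tfrac18Nf(I)\,\mathrm E\frac{1_{\{X'\ge1\}}}{\sqrt{1+\pi X'}}\ge\tfrac18\,\mathrm P(X'\ge1)^{3/2}\frac{Nf(I)}{\sqrt{1+Nf(I)}} .$$
Since $\mathrm P(X'\ge1)\ge1-e^{-s/2}$, the right side is at least $Ng(f(I))/C_s$. The expected total of the third part is thus at most $C_s(W_j-W_i)$.

The lemma follows by choosing first $s$ and then $j_0$. □

We now prove Theorem 2(i). Let $\varepsilon<1$ and $T=1/\varepsilon$, and let $\eta$ be small in terms of $\varepsilon$ and $K$. Take $A\geq1$ and $j_0$ from Lemma 6, and $q$ and $\Lambda$ from Lemma 5. Enlarge $\Lambda$ so that $\Lambda\ge2^{j_0+1}$ and the terms $\omega(1/\Lambda)$ below are at most $\eta$.

**Step 1: concentration.** Put
$$Z(h,h',j)=\|F_h-F_{h'}-K_h*\Pi_j(\mu-F_{h'})\|.$$
The function inside the norm equals
$$(K_h*K_{h'}-K_{h'})*\mu+K_h*(\mathrm{Id}-\Pi_j)(f-F_{h'})+K_h*(\mathrm{Id}-\Pi_j)(\mu-f).$$
Apply Lemmas 1 and 2 to the first term and (3) to the second. Apply Lemma 2 to the third, with $L^y$ equal to $K$ minus an average of its shifts by at most $2^{-j}/h$. By (5),
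$$\mathrm EZ(h,h',j)\le\omega(1/\Lambda)\{M(h)+M(h')+N^{-1/2}\}\quad\text{if }h'\ge\Lambda h\text{ and }h\ge\Lambda2^{-j}.\tag{10}$$

Consider the statistics $J(h)$, $J_n(h)$, $w_j$, $\|\Pi_j(F_h-\mu)\|$, $Z(h,h',j)$ and $\int\operatorname{sign}(F_h-F_{h'})\,d(\nu-f)$, for $h,h'\in\mathcal H$ and $0\le j\le i(1/n)$. Let $\Delta$ be $N^{-1/2}$ plus the largest absolute deviation of any of them from its mean. There are $O(\log^3n)$ of them. The bounded differences inequality applies to each, conditionally on $\mu$ in the last case. Hence $\mathrm E\Delta\le C_\eta\sqrt{\log\log n/n}$.

Let $h^*$ minimize $M$ on $\mathcal H$, and put
$$R=M(h^*)+(2A+4)\Delta/\eta .$$
By Lemma 6, $\rho(h)\le M(h)+(2A+2)\Delta$, so $\rho(h^*)\le R$. We shall show that, for $k$ large in terms of $\varepsilon$ and $K$,
$$\min_{i\le k}J(H_i)\le(c_1+\varepsilon)R.\tag{11}$$

**Step 2: reduction to a packing bound.** We have $\ell(h)\le J(h)+\Delta$ and $\|F_h-F_{h'}\|\le\ell(h)+\ell(h')$. Therefore $\ell(h^*)\le R$ and $J(h)\le2R+\ell(h)$.

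If $h^*\notin\mathcal G$, then $\ell(H_1)\le\varepsilon R$, and (11) holds because $c_1\ge2$.

Suppose $h^*\in\mathcal G$. If the maximum in (1) is at most $\varepsilon R$ for $l=k$, then some $i\le k$ satisfies $J(H_i)\le J(h^*)+\theta\rho(h^*)+\varepsilon R$, which gives (11). Otherwise, since this maximum is nonincreasing in $l$,
$$\|F_{H_i}-F_{H_l}\|>\theta\rho(H_l)+\varepsilon R\qquad\text{for all }i<l\le k.\tag{12}$$

**Step 3: (12) is impossible for large $k$.** Under (12) the $H_i$ are distinct grid points. For $h\in\mathcal G$ we have $J(h)\le(2+T)R$. By Lemma 2, $M(h)$, $\rho(h)$ and $w_{i(h)}$ are then at most $C_\varepsilon R$, where $C_\varepsilon$ does not depend on $\eta$.

If $k$ is large, the pigeonhole principle yields members $h_0,\dots,h_{q+1}$ of the family with $h_l\ge\Lambda h_{l+1}$, on which $\rho(h)$ varies by at most $\eta R$ and $w_{i(h)}$ by at most $\eta R/A$. Put $j=i(h_{q+1})$ and $\sigma=\Pi_j(\mu-F_{h_0})$. Then
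$$\|\sigma\|\le2G_j+M(h_0)+\Delta\le C_\varepsilon R.$$
For $h\in\{h_1,\dots,h_q\}$, inequality (10) gives
$$\|F_h-F_{h_0}-K_h*\sigma\|\le C_\varepsilon\eta R .$$
Moreover $\Pi_j(F_h-\mu)=\Pi_j(F_h-F_{h_0})-\sigma$. By (3) and the definition of $\rho$,
$$\|K_h*\sigma-\sigma\|\le\rho(h)+C_\varepsilon\eta R .$$
Lemma 5 now provides two members $a\ne b$ with
$$\|F_a-F_b\|\le\theta\min\{\rho(a),\rho(b)\}+C_\varepsilon\eta R.$$
For small $\eta$ this contradicts (12). Thus (11) holds.

**Step 4: return to the full sample.** The estimator $f_{n,h}$ is the average of the estimators based on all subsamples of size $N$. Hence $M_n\le M$, and $J_n(H_i)\le J(H_i)+2\Delta$.

Conversely, $F_h-f_{n,h}=(1-N/n)K_h*(\mu-\nu)$. Reducing a sample size by a factor $t\ge1$ multiplies $G_j$ by at most $\sqrt t$. For $n\geq 1/\eta$, Lemma 2 therefore gives
$$M(h)\le M_n(h)+C\sqrt\eta\,(M_n(h)+n^{-1/2}).$$
By (5) and Lemmas 1 and 2, rounding $h\in[1/n,1]$ up to $\mathcal H$ increases $M(h)$ by at most $\omega(\eta)(M(h)+N^{-1/2})$. So, for small $\eta$,
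$$M(h^*)\le(1+\varepsilon)\inf_{1/n\le h\le1}M_n(h)+Cn^{-1/2}.$$
Together with (11) and the bound on $\mathrm E\Delta$, this proves the assertion with a multiple of $\varepsilon$ in place of $\varepsilon$. □

### 6.4. Proof of Theorem 2(ii)

Fix $f\in\mathcal D_p$ and write $R=R_n(f)$. Take $q$ and $\Lambda$ from Lemma 5 with tolerance $T^{-2}$. Enlarge $\Lambda$ so that $\Lambda\ge T^4$ and $\omega(1/\Lambda)\le T^{-2}$. Let $T\to\infty$ so slowly that $T\le\log n$ and $k_n\ge(q+2)(1+T\log\Lambda)$. None of these choices involves $f$.

The grid $\mathcal H$ has $O(\log^2n)$ points, and each partition has $O(\log^2n)$ atoms. We claim that, for some $\alpha'>0$ and with probability tending to one, all $h,h'\in\mathcal H$ satisfy
$$|J(h)-M_n(h)|+\|F_h-f_{n,h}\|\le n^{-\alpha'}d(h),\qquad\|F_h-K_h*f\|\le C_fv(h)+n^{-\alpha'}d(h),\tag{13}$$
$$\|\Pi_{hh'}(\nu-f)\|\le n^{-\alpha'}d(h\wedge h'),\tag{14}$$
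$$\|(\mathrm{Id}-\Pi_{hh'})(F_h-F_{h'})\|\le C_f\{M_n(h)+M_n(h')\}/\log n.\tag{15}$$

The bounds (13) follow from Lemma 3, (7), and the inequalities of Markov and Chebyshev.

For (14), every atom has measure $a\ge n^{-\alpha}(h\wedge h')/2$. Given $\mu$, its expected contribution to the norm is at most
$$C_f\,a^{1/p-1}\big\{(a\wedge1)/(n-N)\big\}^{1/2}.$$
By (7), this is at most $C_fn^{-\alpha}d(h\wedge h')$. Sum over the atoms and use Markov's inequality.

For (15), note that
$$(K_h-K_{h'})*f=K_h*(f-K_{h'}*f)-K_{h'}*(f-K_h*f).$$
Apply (3) to this function, and apply (2), (5) and Lemma 3(a) to the random part of $F_h-F_{h'}$. It follows that the cell average $u$ used to define $\Pi_{hh'}$ satisfies
$$\mathrm E\|F_h-F_{h'}-u\|\le C_fn^{-\alpha(\beta\wedge1)}\{M_n(h)+M_n(h')\}.$$
On each atom, $u$ varies by a factor of at most $e^{1/\log n}$. Outside the atoms its $L_p$ norm is $O(1/n)$, because $\|u\|_1\le2\kappa$. This proves (15).

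We work on the event where (13)–(15) hold. By Lemma 4, $d(h)\le C_fM_n(h)$, so $J(h)$ and $J_n(h)$ equal $(1+o(1))M_n(h)$ uniformly on $\mathcal H$. By Lemmas 1 and 3(a), the minimizer $h^*$ of $M_n$ on $\mathcal H$ satisfies $M_n(h^*)=(1+o(1))R$. By (14), $\ell(h)\le J(h)$.

With $\Pi=\Pi_{hh^*}$, write
$$F_h-f=\Pi(F_h-f)+(\mathrm{Id}-\Pi)(F_{h^*}-f)+(\mathrm{Id}-\Pi)(F_h-F_{h^*}).$$
The definition of $\gamma_p$, applied on each atom, shows that $\mathrm{Id}-\Pi$ has norm at most $\gamma_p$. Hence, uniformly in $h\in\mathcal H$,
$$J(h)\le(1+o(1))\{\ell(h)+\gamma_pR\}.\tag{16}$$
If $h^*\notin\mathcal G$, then $\ell(H_1)\le\ell(h^*)/T=o(R)$, and (16) gives $J_n(H_1)\le(\gamma_p+o(1))R$.

Suppose $h^*\in\mathcal G$. By (1), the distance from $F_{h^*}$ to the family is at most the smallest distance between two members. It is enough to show that this distance is $o(R)$, and we may assume that the members are distinct. They then include $h_0,\dots,h_{q+1}$ with $h_l\ge\Lambda h_{l+1}$, all with risk $O(TR)$ by (16).

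For $l\le q$ we have $v(h_l)\le\Lambda^{-1/2}v(h_{q+1})=o(R)$, so $\|F_{h_l}-K_{h_l}*f\|=o(R)$ by (13). The function $\sigma=f-K_{h_0}*f$ has norm $O(TR)$. By Lemma 1,
$$\|K_{h_l}*f-K_{h_0}*f-K_{h_l}*\sigma\|\le\omega(1/\Lambda)\|\sigma\|=o(R),\qquad1\le l\le q .$$
Lemma 5 provides two members at distance at most $T^{-2}\|\sigma\|+o(R)=o(R)$. □

### 6.5. Proof of Theorem 3

Fix $f_0\in\mathcal C$ that is infinitely differentiable on $\mathbb R$ and positive on $(0,1)$. Such densities are dense in $\mathcal C$. Put $\chi=\min(1,f_0\log n)$.

**Step 1: undetectable oscillations.** We randomize the density on very small cells, a device familiar from Devroye [3]. Let $z$ be a Lipschitz function with period 1 and mean zero. Let $j_1=i(n^{-4p})$ and $\lambda=2^{-j_1}$. Let $\phi:\mathbb R\to[0,1]$ be continuous, zero outside $(0,1)$ and equal to one on $[\lambda,1-\lambda]$. For a sequence $U=(U_l)$ in $[0,1]$, put
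$$\zeta(x)=\sum_l\phi(x/\lambda-l)\,z(x/\lambda+U_l).$$

Each of the two constructions below specifies a range for a parameter $b$, a density $\bar f\in\mathcal C$ that does not depend on $b$, and a continuous function $Q$, zero outside $[0,1]$, that does. Both $\bar f$ and $Q$ are uniformly bounded and have variation $O(n^2)$. The function $\bar f+Q\zeta$ is nonnegative for large $n$ and tends uniformly to $f_0$. Let $f=f_{b,U}\in\mathcal C$ be this function divided by its integral. All estimates below are uniform in $b$ and $U$.

A function whose supremum and variation are $O(n^2)$ is within $O(n^{-2})$ of its cell averages of level $j_1$, in $L_p$. This has two consequences. First, $\|\Pi_{j_1}(Q\zeta)\|=O(n^{-2})$, so the normalizing integral is $1+O(n^{-2})$. Second, let $h\ge n^{-2}$ and let $u$ be $f_{n,h}$ or $K_h*f$. Using also (3),
$$\|u-f\|=\big\|u(x)-\bar f(x)-Q(x)z(y)\big\|_{L_p(\mathbb R\times[0,1])}+O(n^{-2}),\qquad\|K_h*(f-\bar f)\|=O(n^{-2}).\tag{17}$$
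For $h<n^{-2}$, the integral of $f_{n,h}$ over a suitable set of measure $O(1/n)$ is at least $3/4$. Hence $J_n(h)\ge1/2$ for these $h$.

Now let the $U_l$ be independent and uniform. If $x_1,\dots,x_n$ lie in different cells of level $j_1$, then
$$\mathrm E_U\prod_if_{b,U}(x_i)=(1+o(1))\prod_i\bar f(x_i).$$
Under $\bar f$, the observations lie in different cells with probability $1-O(n^2\lambda)$. So, for every $b$, the law of the sample averaged over $U$ is within $o(1)$, in total variation, of its law under $\bar f$.

In each construction we shall find a function $\Gamma$ such that, under $f_{b,U}$ and uniformly in $h>0$,
$$J_n(h)\ge\{\min(\Gamma(h/b),3)-o_{\mathrm P}(1)\}\,R_n(f_{b,U}).\tag{18}$$

**Step 2: the constant $\gamma_p$.** Fix $\tau\in(0,\gamma_p-1)$. Norms of periodic functions are taken on $[0,1]$. By density, there is a Lipschitz periodic $Y$ with $\|Y-\int_0^1Y\|>(\gamma_p-\tau)\|Y\|$. The function $t\mapsto\|Y-t\|$ has a unique minimizer $t_0$; for $p=1$ this holds because $Y$ is continuous. Necessarily $t_0\ne\int_0^1Y$. Put
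$$z=\frac{Y-\int_0^1Y}{t_0-\int_0^1Y},\qquad\Gamma(a)=\frac{\|a^r-z\|}{\|1-z\|}.$$
Then $\Gamma$ is continuous, $\Gamma(a)>1$ for $a\ne1$, $\Gamma(0)>\gamma_p-\tau$, and $\Gamma(a)\to\infty$ as $a\to\infty$.

As $h\to0$, $K_h*f_0-f_0=h^r(\psi+o(1))$ in $L_p$, where $\psi$ is a nonzero multiple of $f_0^{(r)}$. Take
$$\bar f=f_0,\qquad Q=b^r\chi\psi,\qquad n^{-1/(5r)}\le b\le n^{-1/(10r)}.$$
Note that $\chi\psi\to\psi$ in $L_p$. Let $D_n$ be the Kolmogorov distance between the empirical and true distributions, so that $\mathrm ED_n=O(n^{-1/2})$.

Integration by parts gives $\|f_{n,h}-K_h*f\|\le CD_n/h$. By (17), uniformly for $h\ge n^{-1/4}$,
$$J_n(h)=\big\|(K_h*f_0-f_0)(x)-b^r\psi(x)z(y)\big\|+o_{\mathrm P}(b^r).$$
In the same way, $R_n(f)\le M_n(b)=b^r(\|\psi\|\,\|1-z\|+o(1))$. This proves (18) for $n^{-1/4}\le h\le ab$, for any fixed $a$. If $a$ is large, (18) also holds for $h>ab$, by the bias bound of Lemma 4 applied to $f_0$.

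For $n^{-2}\le h<n^{-1/4}$, restrict the norm in (17) to $x\in[0,1]$ and apply $\Pi_j$ in the variable $x$, with $j=i(1/\log n)$. Both operations decrease the norm. Uniformly in such $h$,
$$\sup|\Pi_j(f_{n,h}-K_h*f)|\le CD_n\log n,\qquad\|K_h*f_0-f_0\|=o(b^r).$$
Therefore $J_n(h)\ge b^r(\|\psi\|\,\|z\|-o_{\mathrm P}(1))$. Since $h/b\to0$ in this range, (18) is proved.

**Step 3: the constant $c_1$.** Let $p=1$ and $\tau\in(0,1/2)$. Take $z=1-\xi$, where $\xi\ge0$ is Lipschitz and periodic, has mean one, and is supported on a fraction $\tau$ of the period. For real $s$ and $t$,
$$(1-2\tau)|s|+|t|\le\int_0^1|s+t\xi(y)|\,dy\le|s|+|t|.\tag{19}$$

Let $S$ be the average of $\lfloor\sqrt n\rfloor$ triangular densities of width $n^{-0.65}$, equally spaced in $[1/6,1/3]$. Let $V(x)=(1/12-|x-3/4|)_+\sin(n^{0.52}(x-3/4))$. With $m=n^{-0.2}$, take
$$\bar f=(1-m)f_0+mS+mn^{0.01}V,\qquad Q=m\chi\,(K_b*S),\qquad n^{-0.58}\le b\le n^{-0.55}.$$
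The requirements of Step 1 hold, because $\int V=0$, $\sup mS=O(n^{-0.05})$ and $\sup|mK_b*S|=O(n^{-0.12})$.

For $h>n$ we have $J_n(h)\ge1/2$. By (K), $\|K_a-K\|\le C|a-1|^{1/2}$. The bounded differences inequality, applied on a geometric grid of ratio $1+1/n$, therefore gives
$$\sup_{n^{-2}\le h\le n}|J_n(h)-M_n(h)|=O_{\mathrm P}\big(\sqrt{\log n/n}\big)=o_{\mathrm P}(m).$$
It remains to bound $M_n(h)$ in three ranges.

For $h\le n^{-0.625}$, (8) shows that $M_n(h)/m\to\infty$ uniformly.

For $h\ge n^{-0.52}$, the same conclusion follows from $B(h)\ge|1-\hat K(hn^{0.52})|\,|\hat f(n^{0.52})|$. The first factor is bounded away from zero, and the second has order $mn^{0.01}$.

Let $h$ lie between these limits. Then $h$ and $b$ are much larger than the width of the triangles and much smaller than their spacing. By (K), uniformly in $h$,
$$\|K_b*S\|=\kappa+o(1),\qquad\|(K_h-K_b)*S\|=\|K_h-K_b\|+o(1).$$
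The $L_1$ norms of these two functions on the support of $S$ and on $[1/2,\infty)$ are $o(1)$. For $x\le1/2$, up to an error $o(m)$ in $L_1$,
$$(K_h*\bar f-\bar f)(x)-Q(x)z(y)=m\big\{((K_h-K_b)*S-S)(x)+(K_b*S)(x)\,\xi(y)\big\}.$$
By (17) and (19),
$$M_n(h)\ge B(h)\ge m\big\{(1-2\tau)(1+\|K_h-K_b\|)+\kappa-o(1)\big\}.$$

At $h=b$, the bias caused by $V$ is $O(mn^{0.53}b)=o(m)$. The variation is $O((nb)^{-1/2})=o(m)$, by Lemma 2(b). The upper bound in (19) thus gives $R_n(f)\le M_n(b)\le m(1+\kappa+o(1))$. Hence (18) holds with
$$\Gamma(a)=\frac{(1-2\tau)(1+\|K_a-K\|)+\kappa}{1+\kappa}.$$
As $|\log a|\to\infty$ we have $\|K_a-K\|\to2\kappa$, so $\Gamma(a)$ tends to a limit greater than $c_1-4\tau$.

**Step 4: conclusion.** In both constructions $\log b$ ranges over an interval of length $c_0\log n$, where $c_0>0$ does not depend on $f_0$. Draw $\log b$ uniformly from this interval, independently of a sample from $\bar f$. The probability that $|\log(H_i/b)|\le t$ for some $i\le k_n$ is at most $2tk_n/(c_0\log n)$.

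By Step 1 and (18), there are values of $b$ and $U$, depending on $n$, such that under $f=f_{b,U}$,
$$\mathrm P\Big(\min_{i\le k_n}J_n(H_i)>cR_n(f)\Big)\ge1-\frac{2tk_n}{c_0\log n}-o(1)\tag{20}$$
for every $c<\inf_{|\log a|>t}\min(\Gamma(a),3)$.

For $c>0$, let $O(l,c,\pi)$ be the set of $f\in\mathcal C$ for which the probability in (20) exceeds $\pi$ for some $n\ge l$. This set is open. Indeed, for fixed $n$, the loss is 1-Lipschitz in $f$, the law of the sample is continuous in total variation, and $R_n$ is upper semicontinuous, being an infimum of continuous functions.

If $\liminf k_n/\log n=0$, take $\tau$ small and $t$ large, using Step 2 for $p>1$ and Step 3 for $p=1$. Since $f_{b,U}\to f_0$ uniformly, (20) shows that $O(l,c,\pi)$ is dense for all $l$, $c<c_p$ and $\pi<1$. A countable intersection of these sets gives (i).

If $\liminf k_n/\log n<\infty$, use Step 2 with $t$ so small that $2tk_n/(c_0\log n)\le1/4$ infinitely often. Since $\inf_{|\log a|>t}\Gamma(a)>1$, there is $c>1$ such that every $O(l,c,1/2)$ is dense. This gives (ii). □

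### 6.6. Proof of Theorem 1

For $p>1$, part (i) is Theorem 2(ii). For $p=1$, apply Theorem 2(i) with $\varepsilon_n\to0$ so slowly that $k\le k_n$, $n_0\le n$ and $C\le\log n$. Lemma 4 and Markov's inequality then give (i).

Part (ii) is vacuous for $p=2$. For $p\ne2$, part (ii) and the necessity in (iii) follow from Theorem 3, since $\mathcal C\subset\mathcal D_p$.

Finally, let $k_n/\log n\to\infty$ and take a geometric grid of $k_n$ points from $1/n$ to 1. Its ratio tends to one. By (5) and Lemmas 1–4, it contains a nonrandom $h^*$ with $M_n(h^*)=(1+o(1))R_n(f)$. Moreover $J_n(h^*)/M_n(h^*)\to1$ in probability. This follows from the bounded differences inequality if $p=1$, and from Lemma 3(b) and (7) if $p>1$. □
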